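# Collapse and curvature in clipped adversarial logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private adversarial training clips the gradient of each example. Hayes, Balle and Kumar (2022) bounded its convergence on logistic regression when clipping is inactive, and argued that a smaller clipping norm gives an optimum with smaller weights and higher curvature. We study how far these conclusions extend for binary logistic regression.

We first give a linearly separable dataset in the plane on which noisy gradient descent reaches the best possible robust accuracy with clipping alone, or with adversarial training alone. With both it stays near chance, when the budget and clipping norm are small and the noise is proportional to the clipping norm. For $\ell_2$ budget $c$ and clipping norm $k<(1-c)/2$, we show that the weights collapse once $c$ exceeds the norm $c_k$ of a Huber median of the data. For $c<c_k\le 1-2k$, we find the exact infimum of the weight norm at a stationary point. For a given gap $c_k-c$, it *grows* as $k$ decreases. Finally, for a fixed distribution with bounded marginal densities, and a budget between its margin and the norm of its geometric median, the curvature at every stationary point vanishes like $1/\log(1/k)$.

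## 1 Collapse of clipped adversarial training on a linearly separable problem

We use the logistic regression model of Hayes, Balle and Kumar [1]. Examples $(x,y)$ satisfy $x\in\mathbb R^d$, $d\ge2$, $\|x\|\le1$ and $y\in\{\pm1\}$. Let $P$ be the distribution of $z=yx$. A *dataset* is a finitely supported $P$ with rational weights.

For a budget $c\in(0,1)$, the adversarial loss is
$$\ell_a(\theta;z)=\log\big(1+e^{-z^T\theta+c\|\theta\|_*}\big),\qquad L_a(\theta)=\mathbb E_P\,\ell_a(\theta;z).$$
Here $\|\cdot\|_*$ is dual to the perturbation norm, which is $\ell_2$ unless stated otherwise. Where $\|\cdot\|_*$ is not differentiable, we use its shortest subgradient.

Private training [2] with clipping norm $k$, learning rate $\eta$ and noise scale $\sigma$ starts at $\theta^0=0$ and iterates
$$\theta^{t+1}=\theta^t+\eta\big(F(\theta^t)+\sigma\xi_t\big),\qquad F(\theta)=-\mathbb E_P\,\mathrm{clip}\big(\nabla\ell_a(\theta;z),k\big).\tag{1}$$
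The $\xi_t\sim\mathcal N(0,I_d)$ are independent, and $\mathrm{clip}(g,k)=\min(1,k/\|g\|)\,g$. Whenever clipping is on, we assume $0<2k<1-c$.

Replicating every example lowers the sensitivity without changing $P$. Thus any run with $\sigma>0$ is as private as desired for a large enough sample, and none of the effects below comes from a shortage of data.

In the convergence bounds of [1], the costs of robustness and privacy are nearly additive. Those bounds assume that clipping is inactive and that every example has margin above $2c$. We show that when clipping is active, a vanishing fraction of correctly labeled, low-margin examples can make the combination fail.

**Table 1.** Accuracy on the dataset of Theorem 1, with the same noise in every row. We first let $T\to\infty$ with $\eta\sqrt T\to0$. We then let $c,k\to0$ with $\sigma/k$ fixed and $\alpha\asymp\sqrt{\max(c,k)}$.

| Robust | Clipped | Nominal accuracy | Adversarial accuracy |
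|:-:|:-:|:-:|:-:|
| ✗ | ✗ | $1$ | $1-o(1)$ |
| ✗ | ✓ | $1$ | $1-o(1)$ |
| ✓ | ✗ | $1$ | $1-o(1)$ |
| ✓ | ✓ | $\le 1/2+o(1)$ | $\le 1/2+o(1)$ |

**Theorem 1.** Let $c,k,\sigma>0$ and $\kappa=\max(c,k)$, and let $\alpha$ be rational with $32\kappa\le\alpha\le1/2$. Put mass $\alpha$ on $z_0=(c/2,0)$ and mass $(1-\alpha)/2$ on each of $z_\pm=(3c,\pm\sqrt{1-9c^2})$. The following hold for both $\ell_2$ and $\ell_\infty$ perturbations.

(a) Switch off clipping, adversarial training, or both. If $T\to\infty$ and $\eta\sqrt T\to0$, then with probability tending to one, $\theta^T$ has nominal accuracy $1$ and adversarial accuracy $1-\alpha$ at budget $c$. No $\theta$ does better.

(b) With both switched on, for every $\eta>0$ and $T\ge1$, the expected nominal accuracy of $\theta^T$ is at most
$$\frac{1+\alpha}{2}+C\,\frac{\kappa}{\alpha}\,\frac{(k+\sigma)^2}{k\sigma},$$
where $C$ is an absolute constant.

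The proof is in Appendix A. In case (b) the weights are pulled to the origin, where the noise controls their direction. We now determine when this happens for general data, with proofs in Appendix B.

**The critical budget.** Without clipping, the origin minimizes $L_a$ exactly when $c\ge\|\mathbb E z\|$. Clipping replaces this mean by a median. Let
$$\psi_R(a)=\frac{a}{\max(\|a\|,R)},$$
and define the *Huber median* $m_k$ and the *critical budget* $c_k$ by
$$\mathbb E_P\,\psi_{2k}(z-m_k)=0,\qquad c_k=\|m_k\|.$$
A solution exists because this is the optimality condition of a coercive convex function. It is a weighted average of the data, so $c_k\le1$. We assume it is unique. This is automatic unless $P$ is supported on a line, and it holds in all our examples.

For $\Delta>0$, define
$$h(c,k,\Delta)=\min\left\{\frac{\log(1+\Delta/k)}{2k+\Delta},\ \frac{\log\big((1-c)/k-1\big)}{1-c}\right\}.\tag{2}$$

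In general $F$ is not a gradient field. For a clipped example, the Jacobian is a multiple of $(I-ww^T)(I-uu^T)$, where $u$ and $w$ are the directions of $\theta$ and $z-cu$, and this matrix is usually not symmetric. Nevertheless, inside the ball of radius $h$, the field $F$ always increases the robust margin of the median,
$$M(\theta)=m_k^T\theta-c\|\theta\|.$$

**Lemma 2.** Suppose $\Delta=|c-c_k|>0$ and $0<r_1<h(c,k,\Delta)$. There is $g>0$ such that $\langle F(\theta),\nabla M(\theta)\rangle\ge g$ whenever $0<\|\theta\|\le r_1$.

The function $M$ is maximized at the origin when $c>c_k$, and is unbounded above when $c<c_k$. This gives a threshold for the noisy iteration.

**Theorem 3.** Fix $P,c,k,\sigma$, and let $0<\eta\le1$. The constants $C$ below do not depend on $\eta$, $t$ or $x$.

(a) If $c>c_k$, training *collapses*: for all $t$ and all $x\ge0$,
$$\Pr\big(\|\theta^t\|\ge\eta x\big)\le Ce^{-x/C}+Ct\,e^{-1/(C\eta)}.$$

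(b) If $c<c_k$ and $\sigma>0$, then for each $0<r_1<h(c,k,c_k-c)$, the iterates leave the ball of radius $r_1$ within $C/\eta$ steps in expectation. Here $C$ may also depend on $r_1$.

**How many low-margin examples cause collapse.** Fix $\gamma\in(c,1)$. Consider distributions for which some unit vector $e$ has $z^Te\ge0$ always, and $z^Te\ge\gamma$ with probability at least $1-\alpha$. Without clipping, the origin can be optimal only when $\frac{\alpha}{1-\alpha}\ge\frac{\gamma-c}{c}$. Clipping multiplies these odds by about $\max(c,2k)$.

**Proposition 4.** Let $\alpha^*$ be the infimum of the $\alpha$ for which such a distribution can have $c_k<c$. Then
$$\frac{\gamma-c}{c}\cdot\frac{\max(c,2k)}{1+c}\ \le\ \frac{\alpha^*}{1-\alpha^*}\ \le\ \frac{\gamma-c}{c}\cdot\frac{\max(c,2k)}{1-c}.$$
If all inputs have norm exactly one, then $c_k<c$ requires $\frac{\alpha}{1-\alpha}\ge\frac{\gamma-c}{c}\cdot\frac{1-c}{1+c}$.

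So the fraction $32\kappa$ in Theorem 1 is, up to a constant, the smallest that causes collapse. The last statement shows that the loss of tolerance depends on inputs having unequal norms.

## 2 The effect of clipping on weight norm and curvature

We now turn to the loss landscape. Call $\theta\ne0$ *stationary* if $F(\theta)=0$, and let $\Lambda(\theta)$ be the largest eigenvalue of $\nabla^2L_a(\theta)$. Proofs for this section are in Appendix C.

From a calculation with one example, [1] obtain the curvature $c/(2\|\theta\|)$ at the optimum. This formula is accurate up to an additive constant for every $P$ and every $\theta\neq0$:
$$\Big|\Lambda(\theta)-\frac{c}{2\|\theta\|}\Big|\le\frac32.\tag{3}$$
They then assume that the norm of the clipped optimum increases with $k$, and infer that stronger clipping sharpens the solution. We replace this assumption by an exact worst-case bound.

**The smallest stationary norm.**

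**Theorem 5.**

(a) If $\Delta=|c-c_k|>0$, every stationary point satisfies $\|\theta\|\ge h(c,k,\Delta)$.

(b) For every $\Delta\in(0,1-c-2k]$, there are datasets with three distinct points and $c_k=c+\Delta$ on which noiseless training, with any $0<\eta\le4$, converges to a stationary point of norm arbitrarily close to $h(c,k,\Delta)$. These datasets are linearly separable if $c>2k$.

(c) A stationary point exists whenever $c<c_k$ and no unit vector $u$ has $z^Tu\ge c$ almost surely.

In the range of part (b), (3) shows that the worst stationary curvature is within $3/2$ of $c/(2h)$. This has the form proposed in [1], but both terms of (2) are *decreasing* in $k$. As $\Delta\to0$, the worst curvature is asymptotic to $ck^2/\Delta$.

**Small clipping norms flatten stationary points.** For fixed data, $\Delta$ also varies with $k$. By Theorem 7 below, $c_k$ has a limit $c_0$ as $k\to0$. This limit is the norm of the geometric median, since the Huber loss converges uniformly to the Euclidean norm.

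**Theorem 6.** Suppose that $z^Tu$ has a density bounded by $B$ for every unit vector $u$. Suppose also that $c<c_0$ and that no unit vector has $z^Tu\ge c$ almost surely. Then stationary points exist for all small $k$, and all of them satisfy
$$\|\theta\|=\Theta\big(\log\tfrac1k\big),\qquad \Lambda(\theta)=\Theta\big(1/\log\tfrac1k\big),\qquad L_a(\theta)=\Theta\big(\log\tfrac1k\big).$$
The constants depend only on $P$ and $c$.

One example is the uniform distribution on the disc with center $(0.5,0)$ and radius $0.4$, with $0.1<c<0.5$. On this linearly separable problem, the curvature tends to zero as $k\to0$, while the population adversarial loss diverges.

**Intermediate clipping norms.** Within the range allowed by the unit ball, a Lipschitz bound is the only constraint on how the critical budget depends on $k$.

**Theorem 7.** Every $P$ satisfies $\|m_k-m_{k'}\|\le2|k-k'|$. Conversely, let $0<k_1<k_2$, and let $f:[k_1,k_2]\to(0,1)$ be $2$-Lipschitz with $f(k_2)+2k_2<1$. For every $\varepsilon>0$, some dataset has $|c_k-f(k)|\le\varepsilon$ on all of $[k_1,k_2]$. It can be chosen linearly separable if $f(k_2)>2k_2$.

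Take $f$ oscillating around $c$. By Theorem 3, a sweep over $k$ on one dataset can then switch between collapse and escape any number of times.

**Finite training time.** Without noise, $\|\theta^t\|\le\eta kt$, so (3) gives $\Lambda(\theta^t)\ge c/(2\eta kt)-3/2$. With $\eta$ and $t$ fixed, a small $k$ therefore does force high curvature, because the iterate cannot travel far. This agrees with the trend measured in [1]. Theorem 6 shows that the trend can reverse at stationarity.

## 3 Discussion

The closest work after [1] is that of Song et al. [3]. They show that clipping a convex generalized linear model amounts to minimizing a Huberized convex loss, and that clipping can bias logistic regression. Their reduction does not cover adversarial training, where the direction of each example's gradient depends on $\theta$. Chen et al. [4] also analyze clipping bias. Bu et al. [5] observe that small clipping norms make ordinary private training overconfident, which is consistent with the growth of the norm in Theorem 6.

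Ribeiro et al. [6] find the budget at which the zero solution becomes optimal in unclipped adversarial linear regression. Liu et al. [7] and Kanai et al. [8] study the smoothness of adversarial losses. The $\ell_2$ bound in [8] assumes a lower bound on $\|\theta\|$, and Theorem 5 supplies one at clipped stationary points. Feng and Paudice [9] study sharpness in adversarial training with large step sizes. Ghazi et al. [10] prove that robustness and privacy together need more samples than either alone in high dimension. Theorem 1 is a different kind of separation: it concerns the standard algorithm, and holds in the plane with unlimited data.

The median $m_k$ is a multivariate form of Huber's estimator [11], and is also the fixed point of centered clipping [12]. When every gradient is clipped, the noiseless iteration (1) has the form of mirror descent, and $-M$ is the usual potential for that method. The new step in Lemma 2 extends this potential to partially clipped gradients, up to the exact radius $h$. Our probabilistic arguments use Hajek's exponential drift method [13].

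Our results concern binary linear models, and only Theorem 1 covers $\ell_\infty$ perturbations. We do not treat $c=c_k$. Below the threshold we prove escape from the origin and bounds on all stationary points, but we do not prove that training converges for every dataset.

## A Accuracy on the separable example

We use the following notation in all appendices. Write $\theta=ru$ with $\|u\|=1$. Let $v=cu$ for $\ell_2$ perturbations and $v=c\,\mathrm{sign}(\theta)$ for $\ell_\infty$ perturbations. For an example $z$, put
$$a=z-v,\qquad\rho=\|a\|,\qquad\mu=u^Ta.$$
Then $\ell_a=\log(1+e^{-r\mu})$ and $-\nabla\ell_a=a/(1+e^{r\mu})$. Hence
$$F(\theta)=k\,\mathbb E\,\psi_R(a),\qquad R=k(1+e^{r\mu}).\tag{4}$$
We write $\mathbb E_t$ for expectation given $\theta^0,\dots,\theta^t$. We will twice use
$$e^{\lambda X}\le1+\lambda X+\lambda^2X^2e^{|X|}\qquad(|\lambda|\le1).\tag{5}$$

**At most one of clipping and robustness: Theorem 1(a).** Let $F$ denote the update field of the optimizer in question. In all three cases $\|F\|\le2$ and
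$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\le0.$$
Without clipping, this follows from convexity. With clipping and no adversary, each example contributes $z$ times a nonincreasing function of $z^T\theta$, which gives the same inequality.

Let $\bar\theta^t$ be the noiseless iterates. Expanding the square at each step gives
$$\mathbb E\|\theta^T-\bar\theta^T\|^2\le\eta^2T(16+2\sigma^2).$$

By symmetry, $\bar\theta^t=(x_t,0)$. The first coordinate of $F(x,0)$ is positive at $x=0$ and has a positive limit as $x\downarrow0$. This is immediate without an adversary. With one, the limit is $\frac12\big(3c(1-\alpha)+\alpha c/2-c\big)>0$. So this coordinate is at least some $f_*>0$ on an interval $[0,x_*]$. For $2\eta<x_*$, induction gives
$$x_T\ge\min(f_*\eta T,\ x_*-2\eta).$$

Therefore $\|\theta^T-\bar\theta^T\|/x_T\to0$ in probability, and the direction of $\theta^T$ tends to $e_1$. Directions near $e_1$ classify all three points correctly, and classify $z_\pm$ robustly. No $\theta$ classifies $z_0$ robustly, because $\|z_0\|<c$.

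**Clipping and robustness: Theorem 1(b).** We first show that $F$ points inward everywhere. For both norms, $u^Tv\ge c$ and $\|v\|\le\sqrt2c$. By (4), an example contributes $k\mu/\max(\rho,R)$ to $u^TF$.

- For $z_0$, we have $\mu\le-c/2$, $\rho\le2c$ and $R\le2k$. Its contribution is at most $-kc/(4\kappa)$.
- For $z_\pm$, we have $|\rho-1|\le\sqrt2c$, so $\rho>2k$. The contribution equals $k\mu/\rho$ if $\mu\le0$, and is at most $k\mu/\rho$ otherwise. Since $|\mu|\le\rho$, we have $\mu/\rho\le\mu+\sqrt2c$. The two values of $\mu$ average to at most $2c$, so the average contribution is at most $4kc$.

As $\alpha\ge32\kappa$, it follows that for all $\theta$,
$$\theta^TF(\theta)\le-g\|\theta\|,\qquad g=\frac{\alpha kc}{8\kappa}.$$

Next we bound the norm uniformly in time. Put
$$s=k+\sigma,\qquad\varepsilon=g/s\le1,\qquad x_t=\frac{\|\theta^t\|}{\eta s},\qquad Y_t=\sqrt{x_t^2+\varepsilon^{-2}}.$$
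Then $\mathbb E_t\,x_{t+1}^2\le x_t^2-2\varepsilon x_t+2$. By concavity of the square root,
$$\mathbb E_t(Y_{t+1}-Y_t)\le\frac{1-\varepsilon x_t}{Y_t}.$$
The right side is always at most $\varepsilon$, and is at most $-\varepsilon/2$ when $x_t\ge3/\varepsilon$. Also $|Y_{t+1}-Y_t|\le1+\|\xi_t\|$.

Let $C_0=\mathbb E[(1+\|\xi\|)^2e^{1+\|\xi\|}]$, which is an absolute constant since $d=2$. Put $\lambda=\varepsilon/(4C_0)$ and $V_t=e^{\lambda Y_t}$. When $x_t<3/\varepsilon$ we have $V_t\le e$. In both cases, (5) gives
$$\mathbb E_tV_{t+1}\le(1-\lambda\varepsilon/4)V_t+\tfrac32e\lambda\varepsilon.$$
Hence $\mathbb EV_t\le6e$ for all $t$, and Jensen's inequality yields
$$\mathbb E\|\theta^t\|\le12C_0\,\eta s^2/g.$$

Finally, both $z_+$ and $z_-$ are classified correctly only if $\sqrt{1-9c^2}\,|\theta_2|\le3c\,\theta_1$. Given $\theta^{T-1}$ and the first coordinate of $\theta^T$, the second coordinate is Gaussian with standard deviation $\eta\sigma$. Bounding its density shows that this event has probability at most
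$$\frac{3c\,\mathbb E\|\theta^T\|}{\eta\sigma}\le288\,C_0\,\frac\kappa\alpha\,\frac{(k+\sigma)^2}{k\sigma}.$$
Outside this event, the accuracy is at most $(1+\alpha)/2$. ∎

## B The critical budget

From here on, perturbations are in $\ell_2$, and we write $m=m_k$. The next lemma says that the clipped field at a point $v$ still points toward the median when the radii are changed by less than the distance from $v$ to the median.

**Lemma 8.** Let $v\in\mathbb R^d$, and let $\tilde R(z)>0$ be measurable with $|\tilde R(z)-2k|\le\delta<\|m-v\|$ for all $z$. Then
$$\mathbb E\,\big\langle\psi_{\tilde R(z)}(z-v),\,m-v\big\rangle>0.$$

*Proof.* Fix $z$. Let $D=m-v$, and for $s\in[0,1]$ put
$$a_s=z-m+sD,\qquad R_s=2k+s(\tilde R-2k),\qquad p(s)=\langle\psi_{R_s}(a_s),D\rangle.$$
The quadratic $\|a_s\|^2-R_s^2$ has positive leading coefficient, so it has at most two roots. The function $p$ is continuous, and away from these roots,
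$$p'(s)=\begin{cases}\big(\|D\|^2-(\tilde R-2k)\,p(s)\big)/R_s,&\|a_s\|<R_s,\\[2pt] \big(\|D\|^2-p(s)^2\big)/\|a_s\|,&\|a_s\|>R_s.\end{cases}$$
Since $|p|\le\|D\|$, the first expression is positive and the second is nonnegative. Thus $\mathbb E\,p(1)\ge\mathbb E\,p(0)=0$.

Suppose equality holds. Then for almost every $z$ and all $s$, the vector $a_s$ is parallel to $D$ and $\|a_s\|\ge R_s>0$. So $a_s$ has constant direction, and $\|a_s\|$ is affine with slope $\pm\|D\|$.

- If the slope is positive, then $\|a_s\|\ge\|a_0\|\ge2k$.
- If it is negative, then $\|a_s\|=\|a_1\|+(1-s)\|D\|\ge2k-\delta+(1-s)\|D\|$.

In either case, $\psi_{2k}(a_{s_0})=\psi_{2k}(a_0)$ at $s_0=1-\delta/\|D\|>0$. Then $m-s_0D$ is a second median, contradicting uniqueness. ∎

The same computation gives a test for uniqueness. If $m\ne v$ are both medians, equality holds with $\tilde R=2k$. This forces $P$ onto a line, with $\|z-m\|\ge2k$ almost surely. So a median is unique if $P$ is not supported on a line, or if $P$ has mass at distance less than $2k$ from it.

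**Proof of Lemma 2.** Let $0\le r\le r_1$ and $\|u\|=1$. Consider the concave function
$$f(x)=x-k(1+e^{rx}).$$
By (2), the condition $r<h$ says exactly that $f(2k+\Delta)>0$ and $f(1-c)>0$. Choose $\delta\in(0,\Delta)$ such that $f(\rho_1)>0$, where $\rho_1=2k+\delta$.

We claim that each radius $R$ in (4) can be replaced by some $\tilde R$ with $|\tilde R-2k|\le\delta$, without changing $\psi_R(a)$. Note that $|\mu|\le\rho$ and $\mu\le1-c$.

- If $\rho\le\rho_1$, then $|R-2k|=k|e^{r\mu}-1|\le k(e^{r\rho_1}-1)<\delta$. Take $\tilde R=R$.
- If $\rho_1<\rho\le1-c$, concavity gives $f(\rho)>0$, so $R\le k(1+e^{r\rho})<\rho$. Take $\tilde R=2k$.
- If $\rho>\max(\rho_1,1-c)$, then $R\le k(1+e^{r(1-c)})<1-c<\rho$. Take $\tilde R=2k$.

In the last two cases, both radii give $a/\rho$. This proves the claim.

Since $\|m-cu\|\ge\Delta>\delta$, Lemma 8 gives
$$k\,\mathbb E\langle\psi_R(z-cu),\,m-cu\rangle>0.$$
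The left side is continuous in $(r,u)$ on the compact set $[0,r_1]\times S^{d-1}$, so it has a positive minimum $g$. For $r>0$, it equals $\langle F,\nabla M\rangle$. ∎

**Proof of Theorem 3.** Let $\Delta=|c-c_k|$. In case (a), fix $r_1=h/2$. Take $g$ from Lemma 2, and let $\tau$ be the first time that $\|\theta^t\|>r_1$. Put
$$X_t=\frac{M(\theta^{t+1})-M(\theta^t)}{\eta},\qquad b=\frac{c(k^2+d\sigma^2)}{g}.$$
Since $M$ is $2$-Lipschitz, $|X_t|\le2(k+\sigma\|\xi_t\|)$. The inequality $\|\theta+w\|\le r+u^Tw+\|w\|^2/(2r)$ gives
$$\mathbb E_tX_t\ge g-\frac{c\eta(k^2+d\sigma^2)}{2\|\theta^t\|}\ge\frac g2\qquad\text{when }b\eta\le\|\theta^t\|\le r_1.\tag{6}$$

By (5), there are $\lambda\in(0,1]$, $q\in(0,1)$ and $C_1$, all independent of $\eta$, such that $V_t=e^{-\lambda M(\theta^t)/\eta}$ satisfies:

- $\mathbb E_tV_{t+1}\le qV_t$ on the annulus in (6);
- $\mathbb E_tV_{t+1}\le C_1$ on the inner ball $\|\theta^t\|<b\eta$.

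*(a)* These two inequalities give
$$\mathbb E[V_{t+1}1_{\tau\ge t+1}]\le q\,\mathbb E[V_t1_{\tau\ge t}]+C_1.$$
So $\mathbb E[V_t1_{\tau\ge t}]\le C_2:=1+C_1/(1-q)$ for all $t$. Since $c>c_k$, we have $V_t\ge e^{\lambda\Delta\|\theta^t\|/\eta}$. Markov's inequality yields
$$\Pr(\|\theta^t\|\ge\eta x,\ \tau\ge t)\le C_2e^{-\lambda\Delta x},\qquad\Pr(\tau=j)\le C_2e^{-\lambda\Delta r_1/\eta}.$$
Summing the second bound over $j<t$ proves (a).

*(b)* Now $\{M>0\}$ is a nonempty open cone. From any point of the inner ball,
$$M(\theta^{t+1})/\eta\ge\sigma M(\xi_t)-2(b+k).$$
This exceeds $2b+1/\lambda$ with probability at least some $p_0>0$, independent of $\eta$. After such a step, $V\le e^{-2\lambda b-1}$, whereas $V\ge e^{-2\lambda b}$ on the inner ball. By the maximal inequality for supermartingales, the probability of returning to the inner ball before $\tau$ is then at most $1/e$. So the expected number of visits to the inner ball before $\tau$ is at most $2/p_0$.

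Let $N=\mathbb E[\tau\wedge t]$. Summing (6), and bounding the drift during these visits by a constant, gives
$$\mathbb EM(\theta^{\tau\wedge t})\ge\eta(gN/2-C_3).$$
On the other hand, the length of the last step is at most the square root of the sum of all squared step lengths. Hence
$$\mathbb EM(\theta^{\tau\wedge t})\le2r_1+2\eta\sqrt{(k^2+d\sigma^2)N}.$$
Together these imply $N\le C/\eta$. Let $t\to\infty$. ∎

**Proof of Proposition 4.** Suppose $\|m\|<c$. If $z^Te\ge\gamma$, then
$$e^T\psi_{2k}(z-m)\ge\frac{\gamma-c}{1+c}.$$
Every other example has $e^T(z-m)\ge-c$, so
$$e^T\psi_{2k}(z-m)\ge-\min\Big(1,\frac{c}{2k}\Big)=-\frac{c}{\max(c,2k)}.$$
These quantities have mean zero, which gives the lower bound. For unit-norm inputs, $\|z-m\|\ge1-c$, so the second estimate can be replaced by $-c/(1-c)$. This gives the last statement.

For the upper bound, put mass $\alpha$ at the origin and mass $(1-\alpha)/2$ at each of $\gamma e_1\pm\sqrt{1-\gamma^2}\,e_2$. The median is unique, so by symmetry it lies on the first axis. The function $x\mapsto\mathbb E\,e_1^T\psi_{2k}(z-xe_1)$ is nonincreasing and positive at $0$. At $x=c$ it is at most
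$$(1-\alpha)\frac{\gamma-c}{1-c}-\frac{\alpha c}{\max(c,2k)}.$$
This is negative once $\alpha/(1-\alpha)$ exceeds the stated upper bound, and then $c_k<c$. ∎

## C Weight norm and curvature at stationary points

**Proof of (3).** With $S(x)=1/(1+e^{-x})$,
$$\nabla^2L_a(\theta)=\mathbb E\big[S'(r\mu)\,aa^T\big]+\frac cr\,\mathbb E\big[S(-r\mu)\big](I-uu^T).\tag{7}$$
The first term is positive semidefinite with norm at most $1$. Moreover, $|S(-r\mu)-\frac12|\le r|\mu|/4\le r/2$. Since $d\ge2$, the largest eigenvalue of the second term is within $c/2$ of $c/(2r)$. ∎

**Proof of Theorem 5.** Part (a) follows from Lemma 2.

*(b)* For small rational $\varepsilon>0$, let $\rho_\varepsilon=\Delta+2k/(1+2\varepsilon)$, so that $\rho_\varepsilon>2k$. Place three points on the first axis, at
$$c-2k,\qquad c+\rho_\varepsilon,\qquad1,$$
with weights proportional to $1$, $\frac12+\varepsilon$ and $\frac12$. At $c+\Delta$, their weighted values of $\psi_{2k}$ are proportional to $-1$, $\frac12$ and $\frac12$. So $(c+\Delta)e_1$ is a median. It is unique because the middle point is at distance less than $2k$ from it.

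For $r>0$, equation (4) gives $F(re_1)=\varphi(r)e_1$, where
$$\varphi(r)=\frac{k}{2+\varepsilon}\Big[-1+\big(\tfrac12+\varepsilon\big)q_r(\rho_\varepsilon)+\tfrac12q_r(1-c)\Big],\qquad q_r(x)=\min\Big\{1,\frac{x}{k(1+e^{rx})}\Big\}.$$
The function $\varphi$ is initially a positive constant, and then decreases strictly to a negative limit. It therefore has one zero $r_\varepsilon$, and $r_\varepsilon\ge h$ by (a).

For any fixed $r>h$, at least one of $q_r(2k+\Delta)$ and $q_r(1-c)$ is less than $1$. So $\varphi(r)<0$ for small $\varepsilon$, which shows that $r_\varepsilon\to h$.

The first noiseless step lands on the positive axis, because the unique median is positive. Since $\varphi$ is $\frac14$-Lipschitz, the map $r\mapsto r+\eta\varphi(r)$ is nondecreasing for $\eta\le4$. The later iterates therefore converge monotonically to $r_\varepsilon e_1$.

*(c)* By compactness,
$$\beta:=\min_{\|u\|=1}\mathbb E(c-z^Tu)_+>0.$$
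Write $u^TF=\mathbb E[w\mu]$, where $w=\min(S(-r\mu),k/\rho)$. If $\mu\le0$, then $w\ge k/2$. If $\mu>0$, then $w\mu\le\mu e^{-r\mu}\le1/r$. Hence
$$u^TF\le-k\beta/2+1/r.$$
On a large sphere, $-F$ is thus homotopic to $u$ through nonvanishing fields, and has degree $1$.

On a small sphere, Lemma 2 gives $\langle-F,cu-m\rangle>0$. So $-F$ is homotopic to $cu-m$, and then to the constant $-m$, because $\|m\|>c$. Its degree there is $0$. Therefore $F$ vanishes between the two spheres. ∎

**Proof of Theorem 6.** The density assumption implies that $P$ is not supported on a line, so the medians are unique. Since $c_k\to c_0>c$, Theorem 5(c) gives existence for small $k$. Theorem 5(a) gives
$$r\ge(1-o(1))\frac{\log(1/k)}{1-c}.$$

For the upper bound, keep $\beta$ and $w$ from the last proof, and put $\varepsilon=\beta/(4B)$. Examples with $0<\mu\le\varepsilon$ have total mass at most $B\varepsilon$ and satisfy $w\mu\le k$. Examples with $\mu>\varepsilon$ satisfy $w\mu\le e^{-r\varepsilon}$. At a stationary point,
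$$0=u^TF\le-\frac{k\beta}2+kB\varepsilon+e^{-r\varepsilon},\qquad\text{so}\qquad r\le\frac{4B}{\beta}\log\frac4{k\beta}.$$

Next, $\mathbb E\,S'(r\mu)\le B/r$ and $\mathbb E\,S(-r\mu)\ge\frac12\Pr(\mu\le0)\ge\beta/4$. By (7),
$$\frac{c\beta}{4r}\le\Lambda(\theta)\le\frac{4B+c}{r}.$$
Finally, $r\beta\le L_a(\theta)\le\log2+2r$. ∎

**Proof of Theorem 7.** If $\|m_k-m_{k'}\|>2|k-k'|$, apply Lemma 8 with $v=m_{k'}$ and $\tilde R=2k'$. The expectation in the lemma is then zero, which is a contradiction.

For the converse, multiply $f$ by a number slightly below one, so that its Lipschitz constant is less than $2$. Choose a fine rational grid $\kappa_1<\dots<\kappa_N$ in $[k_1,k_2]$, and positive rationals $f_j$ close to $f(\kappa_j)$. If they are close enough, the points $x_j^\pm=f_j\pm2\kappa_j$ satisfy
$$-1<x_N^-<\dots<x_1^-<f_1<x_1^+<\dots<x_N^+<1.$$
When $f(k_2)>2k_2$, we can also arrange that $x_N^->0$.

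Let $\Phi$ interpolate linearly between the values $\Phi(f_1)=0$ and $\Phi(x_j^\pm)=A^j$. For a large integer $A$, this function is convex. Extend it to $\mathbb R$ with slopes $\pm K$, where the integer $K$ exceeds the absolute value of every other slope.

Define a dataset on the first axis by giving each kink a mass equal to its jump in slope divided by $2K$. Then $\Phi(x)-K\,\mathbb E|z-x|$ is constant. In one dimension, $\psi_R(y)=(|y+R|-|y-R|)/(2R)$, so
$$\mathbb E\,\psi_{2k}(z-x)=\frac{\Phi(x-2k)-\Phi(x+2k)}{4kK}.$$

Any zero $x$ of this expression has the minimizer $f_1$ of $\Phi$ strictly between $x-2k$ and $x+2k$. Since $f_1$ carries mass, the median is unique for every $k$. At $k=\kappa_j$, it equals $f_j$. Both $k\mapsto c_k$ and $f$ are $2$-Lipschitz, so sufficiently fine approximations give $|c_k-f(k)|\le\varepsilon$ throughout $[k_1,k_2]$. ∎
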